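# The Exact Bandwidth Cost of Privacy in Decentralized Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregation among $N$ wireless workers that have no server, no shared keys and one full-duplex antenna each. Every worker must learn the sum of the inputs, and no $t$ colluding workers may learn more. The over-the-air algorithm DWFL assumes that a channel gain depends only on its sender. We remove this assumption. For almost every constant gain matrix, the least number of channel uses per aggregated symbol at high SNR, over all interactive protocols, is exactly
$$2-\frac1N+\frac{t-1}{N-2t}$$
for $t<N/2$, and is infinite for $N/2\le t\le N-2$. We also give a protocol without interaction that tolerates $f$ failed workers at the nearly optimal cost $2+t/(N-f-2t)$. Thus three channel uses suffice against a third of the network, whatever its size. The convergence and whole-run differential privacy guarantees of learning with a trusted aggregator carry over to these protocols.

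## I. Introduction

Wireless devices can train a common model by repeatedly adding up their local updates. A radio channel adds simultaneous signals by itself, so this need not take a bandwidth that grows with the number of devices. Chen et al. [1] proposed to exploit this without a parameter server. In their algorithm DWFL, all workers transmit and listen at once, and each hears only a noisy sum of the other signals. One mechanism then appears to give low bandwidth, fault tolerance and privacy together.

All three benefits rest on the assumption that the gain of a link depends only on its sender. When every link has its own gain, three difficulties appear. First, $N$ transmit coefficients cannot align $N(N-1)$ links. Second, aligning at one worker, who then broadcasts the sum, brings back the server. Third, different workers hear different combinations of the signals, so a coalition acts as an antenna array and can separate what the channel has mixed.

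Can a general wireless network still aggregate privately in a constant number of channel uses, with no server and no keys? If so, what is the least cost? We answer both questions with an algorithm called Aligned Private Aggregation (APA). The contributions are as follows.

- We determine the optimal cost for every $N\ge3$ and every $t\le N-2$ (Theorem IV.1). The lower bound covers all nonlinear and interactive protocols.
- We show that interaction is almost unnecessary. A protocol in which no transmission depends on anything received tolerates $f$ unannounced failures and is optimal within a factor $1+O(1/(N-f))$ (Theorem IV.2). In contrast, linear analog transmission without interaction costs at least $\lfloor N/2\rfloor$, even with no privacy.
- We prove that a constant channel can emulate specially matched time-varying channels, with no loss in degrees of freedom or in privacy (Lemmas IV.3 and IV.5).

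These are high-SNR limits. Like other schemes based on real interference alignment, APA needs exact channel knowledge and very large power.

## II. Related Work

For receiver-dependent gains, decentralized over-the-air learning has used scheduling of non-interfering receivers [2], or at least $N-1$ transmit antennas per device [3]. Suh et al. [4] studied the delivery of one sum from $L$ transmitters to $L$ separate receivers. For symmetric deterministic networks they bounded the normalized rate between $1/2$ and $L/(2L-1)$, outside the degenerate and cut-limited cases, and they settled $L=2$. Dong et al. [5] treated Gaussian MIMO networks with two transmitters and two receivers. These works impose no privacy constraint.

Secure aggregation [6] hides the inputs with masks that sum to zero. Its information-theoretic limits are known with a server [7], without a server [8], and with dropouts [9]. These results assume correlated keys and noiseless orthogonal links. Sun [10] determined the interactive capacity without keys, assuming a secure link between every pair of parties. Private over-the-air computation has mainly been studied with one legitimate receiver [11]–[13]. In our model there are neither keys nor secure links, and every receiver is both a legitimate decoder and a possible adversary. To our knowledge, the optimal cost in this model was not known.

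We use several earlier ideas. Modulation along monomials in the gains comes from [14], [15], and Niesen and Whiting [16] applied it to computation. Coding across matched channel matrices is the idea of ergodic alignment [17], which needs a channel that actually varies. Aligned jamming is used in [18]. Our masks adapt the step of DWFL in which a worker subtracts its own noise. The outer code is the coset code of [19]. The lower bound is in the spirit of [4] and of dependence balance [20].

## III. Preliminaries and Model

There are $N\ge3$ workers. At time $s$, worker $j$ receives
$$Y_j(s)=\sum_{k\ne j}h_{jk}X_k(s)+Z_j(s), \tag{1}$$
where the noises are independent standard Gaussians. The real matrix $\mathbf H=(h_{jk})$ has zero diagonal, is constant, and is known to all. "Almost every $\mathbf H$" refers to Lebesgue measure on its off-diagonal entries.

Worker $k$ holds an input $W_k\in\mathbb F_q^\ell$, with $q$ prime, and independent private randomness. Together these form $\Omega_k$. In a protocol of length $n$, the signal $X_k(s)$ is a function of $\Omega_k$ and $Y_k(1),\dots,Y_k(s-1)$. We require $\mathbb E\sum_sX_k(s)^2\le nP$ for all inputs. The *view* of worker $k$ is $V_k=(\Omega_k,Y_k^n)$. Workers follow the protocol, but a coalition $T$ pools its views into $V_T$.

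A protocol is *non-interactive* if each $X_k^n$ depends on $\Omega_k$ alone. For such protocols we also allow failures. A failed worker is silent throughout, and the others are not told. We write $\Sigma$ for the sum of the inputs of the live workers, and $S$ for the set of live workers outside $T$.

**Definition III.1.** A protocol is a *$(t,f,\eta)$-private aggregation* if the following hold whenever at most $f$ workers fail.

1. For all inputs, with probability at least $1-\eta$, every live worker outputs $\Sigma$.
2. If $|T|\le t$, any two input tuples that agree outside $S$ and have the same sum give laws of $V_T$ within total variation distance $\eta$.

**Definition III.2.** Let $C(P)$ be the supremum of the rates $(\ell\log q)/n$ attainable with arbitrarily small $\eta$. The *cost* is
$$\limsup_{P\to\infty}\frac{\frac12\log P}{C(P)}.$$
We write $\tau(N,t)$ for the cost over all protocols with $f=0$, and $\tau_{\rm ni}(N,t,f)$ for the cost over non-interactive protocols.

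The cost is the reciprocal of the degrees of freedom. It counts channel uses per symbol of $\frac12\log P$ bits.

**Definition III.3** ([21]). A view $V$ is *$(\epsilon,\delta)$-differentially private* if, for any two adjacent data sets of the workers outside the coalition, the resulting views satisfy $\Pr(V\in E)\le e^\epsilon\Pr(V'\in E)+\delta$ for every event $E$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,\ t,\ f$ | numbers of workers, colluders and failures |
| $T,\ S$ | the coalition, and the live workers outside it |
| $x_T$ | restriction of a vector $x$ to $T$ |
| $\mathbf 1_k$ | the $k$-th unit vector |
| $\mathcal P_L$ | rational polynomials of degree at most $L$ in the $N(N-1)$ gains |
| $\mathsf H,\ \mathsf h$ | Shannon entropy and differential entropy |

## IV. Algorithm and Analysis

We design APA in two layers. The first is a linear scheme for an imaginary noiseless network whose gains we may choose in each slot. The second makes the true channel (1) behave like that network.

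**Definition IV.1.** An *$(n,d)$-template* consists of rational zero-diagonal matrices $\mathbf H_1,\dots,\mathbf H_n$ and a rational linear protocol for the channel $y(s)=\mathbf H_sx(s)$. Worker $k$ has a *seed*, which is an input $w_k\in\mathbb Q^d$ together with some auxiliary coordinates. It sends linear functions of its seed and its earlier receptions. It recovers $\sum_kw_k$ linearly from its seed and all its receptions.

The template is *$(t,\sigma)$-hiding* if the following holds for all disjoint $T,S$ with $|T|=t$ and $|S|=\sigma$. Every zero-sum input tuple supported on $S$ extends to a seed tuple supported on $S$ under which the workers in $T$ receive only zeros.

A family of templates is *dense* if, for every nonzero rational polynomial $F$ in the gains, some member has $F(\mathbf H_s)\ne0$ for all $s$.

If $2\le\sigma\le N-t$, hiding extends to $|T|\le t$ and $|S|\ge\sigma$. Indeed, zero-sum tuples are spanned by those supported on two workers, and for these we can shrink $S$ and enlarge $T$. For $t=0$, hiding is vacuous.

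For the second layer, worker $k$ interpolates its template symbols by a polynomial $F_k$, so that $F_k(\mathbf H_s)=x_k(s)$. It transmits a multiple of the real number $F_k(\mathbf H)$. At high SNR, worker $j$ can recover the whole polynomial
$$G_j=\sum_{k\ne j}h_{jk}F_k, \tag{2}$$
in which the $h_{jk}$ are indeterminates. Then $G_j(\mathbf H_s)$ is exactly what it would have received in imaginary slot $s$.

> **Algorithm 1: APA, one learning round at worker $k$**
>
> 1. **Encoding.** Form the noisy quantized gradient $W_k$. Encode it with a random coset code, and lift the code symbols to random integer seeds.
> 2. **Modulation.** Run the templates on the seeds. Interpolate the symbols due in the current channel use by a polynomial $F_k$.
> 3. **Exchange.** Transmit a multiple of $F_k(\mathbf H)$. Decode $G_k$ and evaluate it at the template matrices. Repeat steps 2 and 3 until the templates finish.
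> 4. **Update.** Reduce the template outputs modulo $q$, decode $\Sigma$, and take a gradient step.

### A. Analysis on Privacy Leakage

We construct two families of hiding templates. We repeatedly use the fact that finitely many nonzero rational functions are simultaneously defined and nonzero at some rational point.

In the first family each matrix is generic, but the *differences* between the matrices depend only on the sender.

**Lemma IV.1.** *Let $t<\sigma\le N-t$ and $\rho=\sigma-t$. There is a dense family of non-interactive $(t,\sigma)$-hiding $(\sigma+\rho,\rho)$-templates.*

*Proof.* Let $n=\sigma+\rho$. Give $\mathbf H_s$ the off-diagonal entries $g_{jk}+\alpha_k(s)$, where $g$ and $\alpha$ are parameters. Worker $k$ chooses a polynomial $p_k$ of degree less than $\sigma$ and sends $p_k(s)$ for $s=1,\dots,n$.

Put $c_s=\prod_{s'\ne s}(s-s')^{-1}$ and
$$\Psi(y)=\Big(\sum_{s=1}^nc_s\,s^i\,y(s)\Big)_{i=0}^{\rho-1}.$$
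By Lagrange interpolation, $\sum_sc_sp(s)=0$ when $\deg p\le n-2$. Since $\Psi$ has rank $\rho$, its kernel consists exactly of the evaluations of polynomials of degree less than $\sigma$. Hence
$$\Psi(y_j)=\sum_{k\ne j}\varphi_k(p_k),\qquad \varphi_k(p):=\Psi(\alpha_kp), \tag{3}$$
where the product $\alpha_kp$ is taken slot by slot.

Fix disjoint $T,S$ of sizes $t,\sigma$, and let only $S$ transmit. The linear map
$$\Theta:(p_k)_{k\in S}\longmapsto\Big((\varphi_k(p_k))_{k\in S},\ (y_j(s))_{j\in T,\,s\le\sigma}\Big)$$
is square, because $\sigma^2=\sigma\rho+t\sigma$. We show that it is injective for one choice of parameters.

Assign to the workers $k\in S$ the $\sigma$ cyclic shifts $J_k$ of $\{1,\dots,\rho\}$ within $\{1,\dots,\sigma\}$. Let $\alpha_k(s)=1/c_s$ on $J_k$ and $0$ elsewhere. Let all $t\times t$ minors of $(g_{jk})_{j\in T,k\in S}$ be nonzero. Suppose $\Theta(p)=0$. The Vandermonde system $\varphi_k(p_k)=0$ makes $p_k$ vanish on $J_k$, so $\alpha_kp_k=0$. For each $s\le\sigma$ we then have
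$$\sum_{k:\,s\notin J_k}g_{jk}p_k(s)=0\qquad(j\in T).$$
This is a nonsingular system in exactly $t$ unknowns. So every $p_k$ has $\sigma$ zeros and is the zero polynomial.

Thus $\det\Theta$ is a nonzero polynomial in $(g,\alpha)$ for every $(T,S)$. So is $F(\mathbf H_s)$ for any $F\ne0$. Choose rational parameters at which none of these vanishes.

Each $\varphi_k$ is now onto. We may therefore take $w_k=\varphi_k(p_k)$ as the input, and complementary coordinates of $p_k$ as the rest of the seed. Eq. (3) gives correctness. For a zero-sum $w$ on $S$, take $p=\Theta^{-1}(w,0)$. For $j\in T$, Eq. (3) gives $\Psi(y_j)=0$. So $y_j$ is a polynomial of degree less than $\sigma$ with $\sigma$ zeros, and $y_j=0$. $\square$

The second family is slightly cheaper. It uses the fact that a worker need not hear itself, so the diagonal of each matrix is free.

**Lemma IV.2.** *Let $0\le t<N/2$. There is a dense family of $(t,N-t)$-hiding $(n,d)$-templates with*
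$$\frac nd=2-\frac1N+\frac{t-1}{N-2t}.$$
*For $t\le1$ they are non-interactive.*

*Proof.* **Choice of matrices.** Let $a_1,\dots,a_N$ be a basis of $\mathbb Q^N$ with dual basis $b_1,\dots,b_N$. Put $M=\sum_i\lambda_ia_ib_i^\top$ and
$$A(x)=\operatorname{adj}(xI-M)=\sum_i\prod_{l\ne i}(x-\lambda_l)\,a_ib_i^\top .$$
The coefficient of $x^{N-1}$ is $I$. So the off-diagonal entries of $A(x)$ have degree at most $N-2$.

Given $F\neq0$, choose rational $a_i,\lambda_i$ such that:

- (a) the $\lambda_i$ are distinct, and all entries of the $a_i$ and $b_i$ are nonzero;
- (b) all minors of order less than $N$ of each $\lambda_iI-M$ are nonzero;
- (c) $F$ is nonzero at the off-diagonal part of $A(s)$ for $s=1,\dots,2N-1$.

Each requirement is the nonvanishing of a rational function, so it suffices to meet them one at a time over $\mathbb C$. This is clear for (a). For (b), diagonalizable matrices are dense among singular matrices, and each such minor is nonzero on some singular matrix. For (c), diagonalizable matrices are dense, and every invertible complex matrix is an adjugate.

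**Blocks.** A block has $2N-1$ slots, and slot $s$ uses the off-diagonal part of $A(s)$. Worker $k$ sends $p_k(s)$, where $\deg p_k\le N$. Worker $j$ interpolates the polynomial $y_j=\sum_{k\ne j}A_{jk}p_k$, whose degree is at most $2N-2$. It then computes
$$\frac{y_j(\lambda_i)}{a_{ij}\prod_{l\ne i}(\lambda_i-\lambda_l)}=\sum_{k\ne j}b_{ik}\,p_k(\lambda_i),\qquad i=1,\dots,N. \tag{4}$$
A block therefore aggregates $N$ freely chosen values $b_{ik}p_k(\lambda_i)$ per worker. The coefficient of $x^N$ in $p_k$ is an auxiliary coordinate.

For $t=0$, set that coefficient to zero. Then $2N-2$ slots suffice, which is the claimed ratio. From now on let $t\ge1$, $\rho=N-2t$ and $d=N\rho$.

**Masks.** The template has $N(t-1)$ mask slots followed by $\rho$ blocks. Thus $n=N(t-1)+\rho(2N-1)$, as claimed. Index the input coordinates by $i=0,\dots,d-1$, and write $\lambda_i,b_i$ for the eigenvalue and left eigenvector used by coordinate $i$.

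Mask slot $e$, for $0\le e<N(t-1)$, has a matrix $\mathbf H^e$. In it, worker $k$ sends an auxiliary coordinate $r^e_k$. With further parameters $\beta^{i,e}_j$, define
$$\mu_i=\sum_e\sum_{j\ne k}\beta^{i,e}_j\,h^e_{jk}\,r^e_k\,(\mathbf 1_j-\mathbf 1_k)\in\mathbb Q^N .$$
The entries of $\mu_i$ sum to zero. Worker $j$ can compute its own entry, which is
$$\mu_{ij}=\sum_e\Big(\beta_j^{i,e}y_j^e-r_j^e\sum_l\beta_l^{i,e}h^e_{lj}\Big). \tag{5}$$
In the blocks, worker $k$ sets $b_{ik}p_k(\lambda_i)=w_{ki}+\mu_{ik}$. By (4), every worker obtains the correct sum.

**A determinant.** Fix $|T|=t$, let $S$ be its complement, and fix $k_0\in S$. For vectors $r^e$ and $v_i$ supported on $S$, put
$$\omega_i=\operatorname{diag}(b_i)(\lambda_iI-M)v_i-\mu_i,$$
$$\Theta(r,v)=\Big(\big((\mathbf H^er^e)_T\big)_e,\ \big((Mv_i)_T\big)_i,\ \big((\omega_i)_{S\setminus\{k_0\}}\big)_i\Big).$$
This map is square, because $(N(t-1)+d)\rho=d(N-t-1)$. If its first two components vanish, then each $\omega_i$ is supported on $S$, by (5). Each $\omega_i$ also sums to zero, because $b_i^\top(\lambda_iI-M)=0$.

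We show that $\Theta$ is injective for one choice of the $\mathbf H^e$ and $\beta$. Identify $S$ with the cyclic group of order $N-t$. In every $\mathbf H^e$, let the $S\times S$ block have $h^e_{k+1,k}=1$ and zeros elsewhere. Let all $t\times t$ minors of the $T\times S$ block be nonzero. For each integer $0\le z<d(t-1)$, put
$$i(z)=\lfloor z/(t-1)\rfloor,\qquad e(z)=\lfloor z/\rho\rfloor,\qquad \beta_{z+1}^{\,i(z),e(z)}=1,$$
reading subscripts in $S$. Set all other $\beta$ to zero. Then
$$\mu_i=\sum_{z:\,i(z)=i}r_z^{e(z)}(\mathbf 1_{z+1}-\mathbf 1_z). \tag{6}$$
This sum runs over the edges of a path on a set $J_i$ of $t$ consecutive workers. For $t=1$ it is empty, and $J_i$ is any single worker in $S$.

Suppose $\Theta(r,v)=0$. Then $\omega_i=0$, so $(\lambda_iI-M)v_i$ vanishes outside $J_i$. The submatrix of $\lambda_iI-M$ with rows outside $J_i$ and columns in $S$ is invertible by (b). Hence $v_i=0$, and so $\mu_i=0$. The edge vectors of a path are independent, so (6) gives $r_z^{e(z)}=0$ for all $z$. Each $r^e$ thus vanishes at $\rho$ workers of $S$. Its other $t$ entries vanish because $(\mathbf H^er^e)_T=0$.

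Therefore $\det\Theta$ is a nonzero polynomial in the $\mathbf H^e$ and $\beta$. Choose these rational, with $F(\mathbf H^e)\neq0$ for all $e$ and $\det\Theta\neq0$ for all $T$. Together with (c), this gives density.

**Hiding.** Let $w$ be a zero-sum input tuple on $S$. Invert $\Theta$ to find $(r,v)$ with $(\mathbf H^er^e)_T=0$, $(Mv_i)_T=0$ and $\omega_i=(w_{ki})_k$. Then $T$ receives zeros in the mask slots.

In each block, let $v(x)$ be the vector polynomial of degree less than $N$ with $v(\lambda_i)=v_i$. Put $p(x)=(xI-M)v(x)$. Then $\deg p\le N$, $p_T=0$, and $b_{ik}p_k(\lambda_i)=w_{ki}+\mu_{ik}$. So $p$ is what the workers send for suitable auxiliary coordinates supported on $S$. Finally,
$$A(x)p(x)=\det(xI-M)\,v(x)$$
vanishes on $T$. Since $p_T=0$, its entries on $T$ are exactly the polynomials that $T$ receives. $\square$

### B. Analysis on Communication Cost

We now run templates on the true channel. Put $K=\dim\mathcal P_{L+1}$ and $\Delta=K-\dim\mathcal P_L$. The homogeneous polynomials of any one degree up to $L+1$ form a space of dimension at most $\Delta$, and $\Delta/K\to0$ as $L\to\infty$.

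The next lemma says that almost all of $\mathcal P_L$ can be used to carry template slots.

**Lemma IV.3.** *From a dense family of $(n,d)$-templates one can choose $b$ members, and multiply their matrices by nonzero rationals, so that evaluation at the resulting $nb$ matrices maps $\mathcal P_L$ onto $\mathbb Q^{nb}$, and $K-nb\le n\Delta$.*

*Proof.* We add templates one at a time, keeping the evaluation map onto. Let $\mathcal N$ be its current kernel, and suppose $\dim\mathcal N>(n-1)\Delta$. Each degree contributes at most $\Delta$ dimensions to $\mathcal N$. So $\mathcal N$ contains nonzero polynomials $F_1,\dots,F_n$ of distinct degrees.

By density, there is a template at none of whose matrices the product of their leading forms vanishes. For each $s$, the polynomials $c\mapsto F_i(c\mathbf H_s)$ then have distinct degrees. Hence the vectors $(F_i(c\mathbf H_s))_{i\le n}$, for $c\in\mathbb Q\setminus\{0\}$, span $\mathbb Q^n$. We can thus choose $c_1,\dots,c_n$ in turn so that the matrix $(F_i(c_s\mathbf H_s))_{i,s}$ is invertible. Adding the points $c_s\mathbf H_s$ keeps the evaluation map onto.

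When the process stops, $\dim\mathcal P_L-nb\le(n-1)\Delta$. $\square$

The rescaling does not affect a template, since the receivers can undo it. We also need the following case of the theorem of Kleinbock and Margulis [22], applied to the vector of nonconstant monomials.

**Lemma IV.4** ([22]). *For almost every $\mathbf H$ and every $L$ there is $c>0$ such that $|G(\mathbf H)|\ge c\,\|G\|^{-K}$ for all nonzero $G\in\mathcal P_{L+1}$ with integer coefficients. Here $\|G\|$ is the largest absolute value of a coefficient.*

**Lemma IV.5.** *Let $N-f>2t$. Suppose there is a dense family of $(t,N-f-t)$-hiding $(n,d)$-templates, which are non-interactive if $f>0$. Then for almost every $\mathbf H$, private aggregation with $t$ colluders and $f$ failures has cost at most $n/d$. Non-interactive templates give non-interactive protocols, which are correct under any number of failures.*

*Proof.* Fix integers $L,B$ and a number $\gamma\in(0,1/5)$. In a non-interactive template a failed worker acts like a worker with seed zero, so failures need no separate treatment.

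**Step 1: a protocol over polynomials.** Take the $b$ templates of Lemma IV.3 and a linear right inverse of the evaluation map. Consider the noiseless channel (2), with inputs $F_k\in\mathcal P_L$. By interpolation and evaluation, one use of it supplies one copy of each of the $nb$ slots.

Run $B$ batches of the $b$ templates, placing slot $s$ of batch $i$ in use $i+s-1$ and sending zero in idle slots. This respects causality. It aggregates inputs in $\mathbb Q^{Bbd}$ in $B+n-1$ uses.

**Step 2: removing the extra leakage.** A worker sees all of $G_j$, and not only its values at the $nb$ points. Call a seed tuple supported on $S$ *invisible* if it makes $G_j$ the zero polynomial for all $j\in T$ in all uses.

Fix an allowed pair $(T,S)$ and distinct $k,l\in S$. For $w\in\mathbb Q^{Bbd}$, give worker $k$ the input $w$, worker $l$ the input $-w$, and the others zero. By hiding, we can extend this to a seed tuple, linearly in $w$, so that every $G_j$ with $j\in T$ vanishes at the $nb$ points. Each such $G_j$ lies in a fixed space of dimension $K-nb\le n\Delta$. So the $w$ whose seed tuple is invisible form a subspace of codimension at most $N(B+n-1)n\Delta$.

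Intersect these subspaces over all $(T,S,k,l)$, and restrict all inputs to the intersection. Identify it with $\mathbb Q^D$. Then
$$D\ge Bbd-3^NN^3(B+n-1)n\Delta, \tag{7}$$
and every zero-sum input tuple on $S$ now extends to an invisible seed tuple.

**Step 3: one run on the true channel.** All the $G_j$ are rational linear functions of the seeds. Choose a positive integer $\kappa$ such that $\kappa G_j$ has integer coefficients for all integer seeds. Let $\kappa$ also clear the denominators of the invisible tuples that Step 2 attaches to the basis vectors of $\mathbb Q^D$.

Let $Q$ be an integer fixed below, and let $q$ be a large prime. Constants in this step do not depend on $q$. A worker with input $w_k\in\mathbb F_q^D$ draws its seed uniformly among the integer vectors with entries in $[0,Qq)$ whose input part is congruent to $w_k$ modulo $q$. It transmits $q^{K+1}\kappa F_k(\mathbf H)$.

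As long as no decoding error has occurred, worker $j$ receives $q^{K+1}\kappa G_j(\mathbf H)+Z_j$, where $\|\kappa G_j\|\le C_1q$. It decodes to the nearest value among the integer polynomials in $\mathcal P_{L+1}$ obeying this bound. By Lemma IV.4, these values are at least $c_1q$ apart for some $c_1>0$.

Call the run *quiet* if all noise samples are below $c_1q/2$ in absolute value. For large $q$ this has probability at least $1-\gamma/4$. A quiet run reproduces the protocol of Step 1 exactly, and gives everyone the sum modulo $q$. Decoded polynomials obey the bound even when they are wrong, so the power is always $O(q^{2K+4})$.

Now fix $(T,S)$. For each value of $\sum_{k\in S}w_k$, fix a reference tuple $w_S^0$ with that sum. Combine the integral invisible tuples with coefficients in $\{0,\dots,q-1\}$. Since $q\nmid\kappa$, we obtain an integral invisible tuple $\nu$ whose input part is congruent to $w_S-w_S^0$. Its entries are at most $C_2q$ in absolute value, where the integer $C_2$ is also independent of $Q$.

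Let the *core* be the set of possible seed tuples of $S$ for the input $w_S^0$ whose entries all lie in $[C_2q,(Q-C_2)q)$. Its translate by $\nu$ consists of possible seed tuples for $w_S$. This translate has probability exactly $(1-2C_2/Q)^u$, where $u$ is the number of seed coordinates in $S$. Choose $Q$ so that this is always at least $1-\gamma/4$.

Call the run *good* if it is quiet and the seeds of $S$ lie in the translated core. Because $\nu$ is invisible, we obtain:

$(\ast)$ A run is good with a probability that is at least $1-\gamma/2$ and does not depend on the inputs. Given that it is good, the law of $V_T$ depends on $w_S$ only through $\sum_{k\in S}w_k$.

**Step 4: the outer code.** For large $J$, take linear codes $\mathcal C_0\subset\mathcal C\subset\mathbb F_q^J$ of dimensions $\lceil2\gamma J\rceil$ and $\lfloor(1-3\gamma)J\rfloor$. We require that $\mathcal C$ has distance above $2\gamma J$ and that $\mathcal C_0$ has dual distance above $\gamma J$. By a union bound over low-weight words, a random nested pair violates each requirement with probability at most $(2q^{-\gamma})^J$. So such codes exist for large $q$.

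An input now consists of $D$ cosets in $\mathcal C/\mathcal C_0$. Each worker picks a uniform codeword in each of its cosets. The $J$ positions are aggregated by independent runs of Step 3.

By $(\ast)$, the set $\mathcal B$ of runs that are not good is independent of the codewords. Also $|\mathcal B|\le\gamma J$, except with probability $e^{-\Omega(J)}$. In that case every live worker corrects its errors, finds the sum of the codewords, and hence finds $\Sigma$. Correctness uses only quietness, so it holds under any number of failures.

For privacy, condition on $\mathcal B$ with $|\mathcal B|\le\gamma J$. The law of $V_T$ then depends on the codewords of $S$ only through their sum and their entries on $\mathcal B$. By the dual distance, every coset of $\mathcal C_0$ contains a word vanishing on $\mathcal B$.

Take two input tuples that differ only on $S$ and have the same sum. Represent their differences by words vanishing on $\mathcal B$, taking the last worker's words to be minus the sum of the others. Adding these words is a bijection between the codeword choices for the two tuples. It preserves the sum and the entries on $\mathcal B$. So the two conditional laws of $V_T$ are equal, and $\eta=e^{-\Omega(J)}$.

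**Step 5: the rate.** By Bertrand's postulate, we can meet the power constraint with a prime satisfying $\frac12\log P=(K+2)\log q+O(1)$. Therefore
$$\liminf_{P\to\infty}\frac{C(P)}{\frac12\log P}\ge\frac{(1-5\gamma)D}{(B+n-1)(K+2)}.$$
Let $L\to\infty$, then $B\to\infty$, then $\gamma\to0$. By (7) and Lemma IV.3, the right side tends to $d/n$. $\square$

### C. Analysis on Optimality

Fix any $(t,0,\eta)$-private aggregation of length $n$ and power $P\ge1$. Let the inputs be independent and uniform. Put $m=\ell\log q$ and $\Lambda=\frac n2\log P$. We write $a\lesssim b$ if $a\le b+C(n+\eta m)$, where $C$ depends only on $N$ and $\mathbf H$.

For the analysis, introduce independent standard Gaussian noises $Z',Z''$ that no worker sees. Suppressing the time index, define
$$\tilde X=X+Z',\qquad \tilde Y=Y+Z'',\qquad U_j=(\tilde X_j,\tilde Y_j),\qquad \Phi=\mathsf h(U\mid\Sigma).$$
Thus $\Phi$ measures everything on the air beyond the sum. The power constraint and the added noise make the entropies below finite.

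We use Han's inequality [23]: the average entropy of $i$ out of $N$ random vectors, divided by $i$, is nonincreasing in $i$. The first lemma shows that an average coalition sees a fraction $2t/N$ of $\Phi$.

**Lemma IV.6.** *For almost every $\mathbf H$ and every $0\le i\le N/2$,*
$$\frac{2i}N\,\Phi\ \lesssim\ \operatorname*{avg}_{|T|=i}\mathsf h(U_T\mid\Sigma).$$

*Proof.* By Han's inequality it suffices to treat $i=r:=\lfloor N/2\rfloor$. Let
$$E=\tilde Y-\mathbf H\tilde X=Z+Z''-\mathbf HZ'.$$
This Gaussian sequence is independent of $\Sigma$, and $|\mathsf h(E)|=O(n)$. Write $\mathsf h'$ for entropy conditioned on $(\Sigma,E)$. Define $B_Tx=(x_T,(\mathbf Hx)_T)$, applied at each time. Then
$$\mathsf h'(\tilde X)=\Phi-\mathsf h(E),\qquad \mathsf h(U_T\mid\Sigma)\ge\mathsf h'(B_T\tilde X). \tag{8}$$
If $N=2r$, then $B_T$ is invertible for almost every $\mathbf H$, and (8) proves the claim.

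Let $N=2r+1$, and consider the cyclic intervals $T_k=\{k+1,\dots,k+r\}$. The signed maximal minors of $B_{T_k}$ form a vector $v_k\in\ker B_{T_k}$ that is polynomial in $\mathbf H$. For the shift $(\mathbf Hx)_j=x_{j+r}$ we have $v_k=\pm\mathbf 1_k$. So for almost every $\mathbf H$, the $v_k$ form a basis and each $B_{T_k}$ has rank $N-1$.

Write $\tilde X(s)=\sum_k\theta_k(s)v_k$. Then $B_{T_k}\tilde X$ is an invertible linear function of $(\theta_l)_{l\ne k}$. Han's inequality for the $\theta_k$ gives
$$\sum_k\mathsf h'(B_{T_k}\tilde X)\ge(N-1)\,\mathsf h'(\tilde X)-O(n).$$
Average this over all labelings of the workers and apply (8). $\square$

Next, $\Phi$ is limited, because every receiver must spend $m$ bits on the sum.

**Lemma IV.7.** *For almost every $\mathbf H$, $\ \Phi\lesssim N\Lambda-(N-1)m$.*

*Proof.* Let $\mathrm{TC}$ denote total correlation, the divergence of a joint law from the product of its $N$ marginals. The $\Omega_j$ are independent, and the chain rule over time gives $\mathsf h(Y\mid\Omega)=\mathsf h(Z)$. So by the power constraint,
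$$\mathrm{TC}(V)=\sum_j\mathsf h(Y_j\mid\Omega_j)-\mathsf h(Z)\lesssim N\Lambda .$$
By Fano's inequality, $m\lesssim I(V_j;\Sigma)$ for every $j$. Hence
$$\mathrm{TC}(V\mid\Sigma)=\mathrm{TC}(V)+I(V;\Sigma)-\sum_jI(V_j;\Sigma)\lesssim N\Lambda-(N-1)m .$$
Each $U_j$ is obtained from $V_j$ with its own independent noise. Data processing therefore gives $\mathrm{TC}(U\mid\Sigma)\le\mathrm{TC}(V\mid\Sigma)$. Finally, Lemma IV.6 with $i=1$ gives
$$\Phi\lesssim\sum_j\mathsf h(U_j\mid\Sigma)-\Phi=\mathrm{TC}(U\mid\Sigma).\qquad\square$$

Lastly, the part of $\Phi$ that a coalition misses must be large enough to hold the other inputs.

**Lemma IV.8.** *If $|T|=t$ and $S$ is its complement, then $(N-t-1)m\lesssim\mathsf h(U_S\mid U_T,\Sigma)$.*

*Proof.* We first show that $\tilde X$ nearly determines all inputs. Let $\mathbb P$ be the law of $(\Omega,\tilde X,Y)$. Let $\mathbb P'$ be their law when the same encoders run on the modified channel $Y(s)=\mathbf H\tilde X(s)+Z(s)$. By the chain rule, in nats,
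$$D(\mathbb P\,\|\,\mathbb P')=\tfrac12\sum_s\mathbb E\|\mathbf HZ'(s)\|^2=O(n).$$
Let $\phi$ be the standard normal density. Given $\Omega$, the density of $\mathbb P'$ is
$$\prod_k\prod_s\phi\big(\tilde X_k(s)-X_k(s)\big)\,\phi\big(Y_k(s)-(\mathbf H\tilde X(s))_k\big).$$
For fixed $\tilde X$, the $k$-th factor depends on $V_k$ alone. So under $\mathbb P'$ the views are independent given $\tilde X$.

Conditional mutual information is the least divergence from a conditionally independent law. Thus $I(V_j;V_{-j}\mid\tilde X)\le D(\mathbb P\|\mathbb P')$, where $V_{-j}$ collects the other views. These views contain the other inputs and an estimate of $\Sigma$. By Fano's inequality,
$$\mathsf H(W_j\mid\tilde X)\le\mathsf H(W_j\mid V_{-j})+I(V_j;V_{-j}\mid\tilde X)\lesssim0 . \tag{9}$$

Given $(W_T,\Sigma)$, the tuple $W_S$ is uniform on $q^{\ell(N-t-1)}$ values. By privacy, further conditioning on $V_T$ moves its law by at most $\eta$ in average total variation. Continuity of entropy gives
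$$(N-t-1)m\lesssim\mathsf H(W_S\mid V_T,\Sigma). \tag{10}$$
Since $U$ contains $\tilde X$, Eqs. (9) and (10) yield
$$(N-t-1)m\lesssim I(W_S;U\mid V_T,\Sigma)=I(W_S;U_S\mid U_T,V_T,\Sigma).$$
The equality holds because $U_T$ is a function of $V_T$ and independent noise. The last term is at most $\mathsf h(U_S\mid U_T,\Sigma)-\mathsf h(Z'_S,Z''_S)$, and the subtracted entropy is positive. $\square$

We can now prove the main result.

**Theorem IV.1.** *Let $N\ge3$. For almost every $\mathbf H$ and every $0\le t<N/2$,*
$$\tau(N,t)=2-\frac1N+\frac{t-1}{N-2t},$$
*and the upper limit in Definition III.2 is a limit. For $t\le1$ this cost is attained without interaction. For $N/2\le t\le N-2$, the capacity $C(P)$ is bounded as $P\to\infty$, so $\tau(N,t)=\infty$.*

*Proof.* Let $t<N/2$. Lemmas IV.2 and IV.5 attain the stated cost. Conversely, $\mathsf h(U_S\mid U_T,\Sigma)=\Phi-\mathsf h(U_T\mid\Sigma)$. Averaging Lemma IV.8 over $T$ and applying Lemmas IV.6 and IV.7 gives
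$$(N-t-1)m\lesssim\Big(1-\frac{2t}N\Big)\Phi\lesssim\Big(1-\frac{2t}N\Big)\big(N\Lambda-(N-1)m\big).$$
Dividing by $N-2t$ and rearranging,
$$\Big(\frac{N-t-1}{N-2t}+\frac{N-1}N\Big)m\lesssim\Lambda .$$
The bracket equals the stated cost. Divide by $n$ and let $\eta\to0$. This shows that the stated cost times $C(P)$ is at most $\frac12\log P+O(1)$.

Now let $N/2\le t\le N-2$. For almost every $\mathbf H$ the map $B_T$ is injective. At each time, $U_S$ is then a fixed linear function of $U_T$ and $E$. As $E$ has bounded variance, $\mathsf h(U_S\mid U_T,\Sigma)\le O(n)$. Lemma IV.8 gives $m\lesssim0$, so $C(P)=O(1)$. $\square$

**Theorem IV.2.** *Let $N'=N-f\ge3$ and $t<N'/2$. For almost every $\mathbf H$,*
$$\Big(1-\frac2{N'}\Big)\Big(2+\frac t{N'-2t}\Big)\le\tau(N',t)\le\tau_{\rm ni}(N,t,f)\le2+\frac t{N'-2t}.$$
*The protocol giving the upper bound delivers the sum of the live workers under any number of failures.*

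*Proof.* The last inequality follows from Lemma IV.1 with $\sigma=N'-t$ and Lemma IV.5. For the middle one, silence a fixed set of $f$ workers, which leaves a protocol for $N'$ workers. The first follows from Theorem IV.1, whose formula can be written as
$$\tau(N',t)=1+\Big(1-\frac2{N'}\Big)\Big(1+\frac t{N'-2t}\Big).\qquad\square$$

**Remark IV.1.** Linear analog transmission cannot achieve this. Suppose worker $k$ sends $B_kw_k\in\mathbb R^n$ for $w_k\in\mathbb R^d$, plus any zero-mean noise. Suppose worker $j$ applies a matrix $A_j$ to its reception to get an unbiased estimate of $\sum_{k\ne j}w_k$. Then $A_jB_k=h_{jk}^{-1}I_d$ for $j\ne k$. Let $j$ and $k$ range over disjoint sets of size $\lfloor N/2\rfloor$. The resulting block matrix has rank $\lfloor N/2\rfloor d$ for almost every $\mathbf H$, and it factors through $\mathbb R^n$. Hence $n/d\ge\lfloor N/2\rfloor$.

**Corollary IV.1.** *Consider an $R$-round learning algorithm in which a trusted server announces, in each round, the sum of the live workers' randomized messages in $\mathbb F_q^\ell$. Replace the server by a $(t,f,\eta)$-private aggregation, and fix any pattern of at most $f$ permanent failures between rounds.*

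1. *The two executions can be coupled so that their iterates agree with probability at least $1-R\eta$.*
2. *If a coalition of at most $t$ workers has an $(\epsilon,\delta)$-differentially private view of the original run, then its view of the entire wireless run is $(\epsilon,\ \delta+2(1+e^\epsilon)R\eta)$-differentially private.*

*Proof.* The first claim is a union bound. For the second, a simulator that knows the coalition's messages and the sum runs each aggregation on arbitrary honest messages consistent with that sum. In one round, replacing the outputs by the true sum changes the joint law by at most $\eta$. Replacing the view by the simulated view changes it by at most another $\eta$. So the real view is within $2R\eta$ of a randomized function of the original view. Apply this to both adjacent data sets in Definition III.3. $\square$

In particular, the distributed discrete Gaussian mechanism [24] can be run over the air. Each worker adds a $1/(N-f-t)$ share of the required noise variance. For $f=0$ and $t<N/2$, the total is less than twice the required variance.

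## V. Numerical Results

Table II evaluates the proved formulas for $N=30$, the largest network considered in [1]. These are limiting values, and no simulation was run.

**Table II. Channel uses per aggregated symbol, $N=30$**

| | $t=1$ | $t=5$ | $t=10$ | $t=14$ | $t=15$ |
|---|---|---|---|---|---|
| Optimum over all protocols | 1.97 | 2.17 | 2.87 | 8.47 | $\infty$ |
| Theorem IV.2, $f=0$ | 2.04 | 2.25 | 3 | 9 | $\infty$ |
| Theorem IV.2, $f=5$ | 2.04 | 2.33 | 4 | $\infty$ | $\infty$ |

The infinite entries hold for every protocol, by Theorem IV.1 applied to the live workers. Without any privacy, non-interactive linear analog transmission needs at least 15 uses, and orthogonal transmission needs 30.

## VI. Conclusion

We determined the exact high-SNR cost of private aggregation in a wireless network with generic gains and no server or keys. The cost stays near two channel uses while the coalition is a small fraction of the network, and it diverges as that fraction approaches one half. Nearly the same cost is attainable with no interaction and with unannounced failures. It remains open whether the small gap in Theorem IV.2 can be closed, and how much of the gain survives at moderate SNR or with imprecise channel knowledge.
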